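\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\overline{m}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\boldsymbol{\Gamma}}

\title{Sharp thresholds for community detection from spike trains\\ when mean synaptic weights do not separate the communities}
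\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study community detection from $T$ steps of the spiking activity of $n$ neurons, each of which fires with a probability that is affine in the previous spikes. The synaptic weights are unobserved, independent, bounded and scaled by $n^{-1}$. Their laws depend on the communities of the two neurons and satisfy a weak-interaction condition. Suppose that $r\geq2$ moments of these laws are needed to tell all communities apart. We prove two results at the scale $T\approx n^{2-1/r}$, where no individual weight can be estimated.
(i) For two symmetric communities whose intra- and inter-community $r$-th moments differ by $\Delta$, there is a sharp threshold at $T=(2\,r!/\Delta^2)^{1/r}n^{2-1/r}$. Below it no estimator beats random guessing. Above it a spectral method does, applied to a Hermite transform of the one-lag correlations.
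(ii) For any fixed number of communities, under a mild nondegeneracy condition, the minimax misclassification rate vanishes if and only if $\tau=T^r/n^{2r-1}\to\infty$. If also $\tau=O(\log n)$, the rate is $\exp(-(1+o(1))D\tau)$ for an explicit $D$, and it is attained in polynomial time.
In the model of Coelho, Figueiredo, Iacobelli, Ost and Pinto, these results cover the two cases left out of their identifiability analysis: balanced excitation and inhibition, and equal mean weights. The thresholds there have order $n^{3/2}$ or $n^{7/4}$. The lower bounds rest on an approximate simulation of the spike trains from a Gaussian observation of the weights.
\end{abstract}

\section{Introduction}

\subsection{Model and problem statement}

We consider the neuron-firing model with communities (NFC) of Coelho, Figueiredo, Iacobelli, Ost and Pinto \cite{CFIOP}. It consists of a random environment and of a spiking process that runs in this environment.

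Each neuron $i\in[n]$ has a label $g_i\in[k]$. The environment is a matrix of independent weights $w_{ij}$ with laws $\nu_{g_ig_j}$, and $A=w/n$ is the interaction matrix. In \cite{CFIOP}, a weight is the product of an intensity, a Bernoulli variable and a random sign that is positive with probability $\beta$. We allow arbitrary bounded laws. Given $w$, the spikes $X_t\in\{0,1\}^n$ form a stationary Markov chain, in which the neurons fire independently given the past and
\begin{equation}\label{eq:model}
\Pb_w(X_{j,t}=1\mid X_{t-1})=\lambda+(A^\top X_{t-1})_j .
\end{equation}

In \cite{CFIOP}, the communities are identified through the deterministic block terms of the limiting firing rates and covariances. These terms depend on the laws $\nu_{ab}$ only through their means. They carry no information if $\beta=1/2$, or if the mean weight is the same within and between communities, and both cases are excluded from the identifiability analysis there. Yet the network may be strongly modular in these cases, for instance with connection probabilities $0.9$ within and $0.1$ between communities.

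One could try to estimate the weights first. But changing one weight moves $T$ firing probabilities by $O(n^{-1})$ each, so this requires a recording of length at least of order $n^2$.

{\it Problem statement.} Suppose that mean weights do not separate the communities. Can the communities be recovered from $X_0,\dots,X_T$ before any synapse can be seen? How large must $T$ be, and which statistic should be used?

\subsection{Overview of the main results}

Let $r$ be the number of moments of the laws $\nu_{ab}$ needed to distinguish every pair of communities (see \eqref{eq:r}). We assume that $2\leq r<\infty$ and that the weak-interaction condition \eqref{eq:A1} holds. Put
\begin{equation}\label{eq:scales}
\eps:=\frac{\sqrt T}{n},\qquad \tau:=n\eps^{2r}=\frac{T^r}{n^{2r-1}} .
\end{equation}

Theorem \ref{thm:weak} concerns two symmetric communities. If $\Delta$ is the difference between the intra- and inter-community $r$-th moments, then recovery better than chance has a sharp threshold at
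\[
T=\Big(\frac{2\,r!}{\Delta^2}\Big)^{1/r}n^{2-1/r}.
\]
Theorem \ref{thm:rate} concerns general block models that satisfy the nondegeneracy condition \eqref{eq:A2}. The optimal proportion of misclassified neurons vanishes if and only if $\tau\to\infty$, and it equals $\exp(-(1+o(1))D\tau)$ when $1\ll\tau=O(\log n)$. Thus each further matching moment costs a power of $n$, along the sequence $n^{3/2},n^{5/3},n^{7/4},\dots$ The exponents $3/2$ and $7/4$ occur already in the model of \cite{CFIOP} (Corollary \ref{cor:NFC}).

The scale can be guessed as follows. The standardized one-lag correlation of $i$ and $j$ resembles $\eps w_{ij}$ plus a standard Gaussian. Applying the Hermite polynomial $\He_r$ gives a variable with mean about $\eps^rw_{ij}^r$ and variance about $r!$. A block structure in such an $n\times n$ matrix becomes visible when $\eps^r\asymp n^{-1/2}$.

This picture leaves two difficulties. First, the $n^2$ correlations are computed from the same $n$ interacting spike trains. We show that their joint Hermite moments obey a bound of product form (Proposition \ref{prop:hermite}), which allows a term by term comparison with a matrix of independent entries. Second, a lower bound must cover all statistics, of any order and lag. We show that the whole trajectory can be approximately simulated from the weights and their column sums observed in independent Gaussian noise, with almost no loss in the noise level of the weights (Propositions \ref{prop:sim} and \ref{prop:compare}).

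\subsection{Related work}

For a homogeneous variant of the model, \cite{CLO} estimates the connection probability, and \cite{CO} separates excitatory from inhibitory neurons when $T\gg n$, up to logarithms. Recovery of communities from node signals alone is also studied for linear dynamics in \cite{SST,MACLS} and for the Ising model in \cite{BRS}. In these recovery results the communities appear in the mean of the interaction matrix, which corresponds to $r=1$. We know of no earlier threshold for $r\geq2$ when only the dynamics is observed.

When the graph itself is observed, optimal misclassification exponents are given in \cite{ZZ} and, for weighted graphs, in \cite{XJL}. We use the reduction to a one-vertex test from \cite{ZZ}, the spectral initialization of \cite{LR}, and Lloyd iterations in the spirit of \cite{LZ}.

The closest results to Theorem \ref{thm:weak} concern matrices with conditionally independent entries. It is shown in \cite{GKKMZ,Feldman,MKKZ} that, when the first orders of a nonlinear observation of a low-rank matrix vanish, the critical signal size changes by a power of $n$. In \cite{MKKZ} this is combined with an optimal entrywise transform followed by principal component analysis. The link between matching moments and divergences in strong Gaussian noise appears in \cite{BNR}. These works explain what to expect in our Gaussian comparison experiment, which we analyze by a second moment argument as in \cite{BMVVX}. Our contribution is to establish the thresholds, with their constants, for the spike trains.

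Our simulation combines Skorokhod embedding, used to compare experiments in \cite{GN}, with the adaptive splitting of a Gaussian observation, as in differential privacy \cite{ST}. The dependence estimates use a Kalikow-type representation \cite{GL,CLO} and a standard cumulant argument for weakly dependent sequences \cite{DN}.

\subsection{Outline of the paper}

Section \ref{sec:fixed} introduces the notation and two auxiliary results. Section \ref{sec:random} defines the random environment, states the main results and applies them to the model of \cite{CFIOP}. The proofs are in the appendices: upper bounds in \ref{app:hermite} and \ref{app:upper}, lower bounds in \ref{app:compare} and \ref{app:lower}, and the auxiliary results in \ref{app:aux}.

\section{The firing model}\label{sec:fixed}

\subsection{The model on a fixed environment}

Fix $\lambda\in(0,1)$, $B<\infty$ and $0<\rho<\lambda\wedge(1-\lambda)$. A matrix $w\in[-B,B]^{n\times n}$ is \emph{admissible} if $\sum_i|A_{ij}|\leq\rho$ for all $j$. The probabilities \eqref{eq:model} then lie in $[\lambda-\rho,\lambda+\rho]$, and the chain has a unique stationary law $\Pb_w$.

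Let $m_i=\Ex_w[X_{i,0}]$ and $\widehat m_i=(T+1)^{-1}\sum_{t=0}^TX_{i,t}$. Our estimators use only $\widehat m$ and the standardized one-lag correlations
\[
\widehat Z_{ij}:=\frac{\sum_{t=1}^T(X_{i,t-1}-\widehat m_i)(X_{j,t}-\widehat m_j)}{\sqrt{T\,\widehat m_i(1-\widehat m_i)\,\widehat m_j(1-\widehat m_j)}},
\]
with $0/0=0$. For $e=(i,j)\in[n]^2$, let $Z_e$ be the same expression with $m$ in place of $\widehat m$, and let $z_e=\Ex_w[Z_e]$.

\medskip
{\it General notation.} The Hermite polynomials are defined by $e^{xy-y^2/2}=\sum_s\He_s(x)y^s/s!$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbol $\tO$ hides powers of $\log n$, and $n^{-\omega(1)}$ denotes a quantity smaller than every power of $n^{-1}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All estimates are uniform in the neuron and time indices.

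\subsection{Auxiliary results}

The first result says that, when tested against Hermite polynomials, the $Z_e$ behave like independent Gaussian variables.

\begin{proposition}[Joint Hermite moments]\label{prop:hermite}
Suppose $T\geq cn^{3/2}$. Put $b(d)=n^{-0.3d}$ for $d\leq2$ and $b(d)=n^{-0.2d}$ for $d\geq3$. For $n$ large, every admissible $w$ and all integers $d_e\geq0$ with $\sum_ed_e\leq\log^3n$,
\begin{equation}\label{eq:hermite}
\Big|\Ex_w\prod_{e\in[n]^2}\He_{d_e}(Z_e-z_e)\Big|\leq\prod_{e\in[n]^2}b(d_e).
\end{equation}
Moreover $|z_e|\leq C\eps$, and w.o.p.\ $Z_e-z_e=\tO(1)$ and $\widehat m_i-m_i=\tO(T^{-1/2})$.
\end{proposition}

The second result is not specific to our model. It concerns binary observations whose success probabilities are nearly linear in a parameter $\theta$, with a design that depends on the past. They can be approximately generated from a single Gaussian observation of $\theta$ that has slightly larger Fisher information.

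\begin{proposition}[Gaussian simulation]\label{prop:sim}
Let $N,d\leq n^C$ and $\theta\in\mathbb R^d$. Let $P$ be the law of bits $\omega_1,\dots,\omega_N$ with conditional success probabilities $p_s\in[c,1-c]$. Let $q_s\in[c,1-c]$ and $u_s\in\mathbb R^d$ be functions of $\omega_1,\dots,\omega_{s-1}$. For a number $h\geq0$, let $\pi$ be the $P$-probability that one of the following fails:
\begin{itemize}
\item[(a)] $|p_s-q_s|+|\ip{\theta}{u_s}|+|u_s|\leq n^{-c}$ for all $s$;
\item[(b)] $\big\|\sum_s u_su_s^\top/(q_s(1-q_s))\big\|\leq1-c$;
\item[(c)] $\sum_s\big[(p_s-q_s-\ip{\theta}{u_s})^2+\ip{\theta}{u_s}^4\big]\leq h$.
\end{itemize}
There is a Markov kernel, depending only on the functions $(q_s,u_s)$, that maps $\mathcal N(\theta,I_d)$ to a law $Q$ on $\{0,1\}^N$ with the following property. For each fixed $\kappa\in(0,1)$, $n$ large and every event $E$,
\[
P(E)\leq e^{C_\kappa h}Q(E)^\kappa+\pi+n^{-\omega(1)},\qquad
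Q(E)\leq e^{C_\kappa h}\big(P(E)+\pi+n^{-\omega(1)}\big)^\kappa .
\]
\end{proposition}

\section{The model on a random environment}\label{sec:random}

Fix $k\geq2$, proportions $\alpha_a>0$ with sum $1$, and laws $\nu_{ab}$ on $[-B,B]$. Let $\mathcal G_n$ be the set of labelings $g\in[k]^n$ whose communities $C_a=\{i:g_i=a\}$ satisfy $\big||C_a|-\alpha_an\big|\leq2$. Given $g$, the weights $w_{ij}\sim\nu_{g_ig_j}$, $(i,j)\in[n]^2$, are independent. As in \cite{CFIOP}, we assume throughout that
\begin{equation}\label{eq:A1}
\max_{b}\sum_a\alpha_a\int|x|\,\nu_{ab}(dx)<\lambda\wedge(1-\lambda).
\end{equation}
Choose $\rho$ strictly between the two sides. By Hoeffding's inequality, $w$ is admissible w.o.p. Otherwise we set $X\equiv0$, a convention that plays no role. We write $\Pb_g$ for the joint law of $(w,X)$. Only $X_0,\dots,X_T$ is observed.

Let $M^{(s)}_{ab}=\int x^s\nu_{ab}(dx)$, and for $a\neq b$ define
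\begin{equation}\label{eq:r}
r(a,b):=\inf\big\{s\geq1: M^{(s)}_{ac}\neq M^{(s)}_{bc}\text{ or }M^{(s)}_{ca}\neq M^{(s)}_{cb}\text{ for some }c\big\},\qquad r:=\max_{a\neq b}r(a,b).
\end{equation}
Bounded laws are determined by their moments. So if $r=\infty$, two communities cannot be distinguished even from $w$.

The limiting firing rates $\om_b\in(0,1)$ are the unique solution of $\om_b=\lambda+\sum_a\alpha_aM^{(1)}_{ab}\om_a$, and we put $v_b=\om_b(1-\om_b)$. For a neuron $i$ we abbreviate $\om_{g_i}$ and $v_{g_i}$ to $\om_i$ and $v_i$.

\subsection{Main results}

In the \emph{symmetric model}, $k=2$, $n$ is even, $\nu_{11}=\nu_{22}$, $\nu_{12}=\nu_{21}$, and $g$ is uniform among the labelings with $|C_1|=|C_2|$. Write $\sigma=\one_{C_1}-\one_{C_2}$ and $\Delta=M^{(r)}_{11}-M^{(r)}_{12}$. Let $H$ be the matrix with entries $\He_r(\widehat Z_{ij})+\He_r(\widehat Z_{ji})$, centered by subtracting the average of all these entries.

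\begin{theorem}\label{thm:weak}
Consider the symmetric model, with \eqref{eq:A1} and $2\leq r<\infty$. Suppose that $T/n^{2-1/r}\to\gamma\in(0,\infty)$, and put
\[
\snr:=\frac{\Delta^2\gamma^r}{2\,r!}.
\]
\begin{itemize}
\item[(i)] If $\snr<1$, then $\ip{\widehat\sigma}{\sigma}/n\to0$ in probability for every estimator $\widehat\sigma\in\{-1,1\}^n$, even one that knows all the parameters.
\item[(ii)] If $\snr>1$, let $\widehat u$ be a unit eigenvector of $H$ for its eigenvalue of largest modulus. Then $\ip{\widehat u}{\sigma}^2/n\to1-1/\snr$ in probability. A randomized rounding of $\widehat u$ gives labels with $|\ip{\widehat\sigma}{\sigma}|/n\geq1-1/\snr-o_{\Pb}(1)$.
\end{itemize}
\end{theorem}

For the general model, let $\ell(\widehat g,g)$ be the proportion of neurons on which $\widehat g$ and $g$ differ, minimized over the permutations of $[k]$. The minimax misclassification rate is
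\[
\mathcal R_n(T):=\inf_{\widehat g}\max_{g\in\mathcal G_n}\Ex_g[\ell(\widehat g,g)].
\]
Define $D:=\min\{D_{ab}:a\neq b,\ r(a,b)=r\}>0$, where
\begin{equation}\label{eq:D}
D_{ab}:=\frac1{8\,r!}\sum_{c\in[k]}\alpha_c\Big[\Big(\frac{v_a}{v_c}\Big)^r\big(M^{(r)}_{ac}-M^{(r)}_{bc}\big)^2+\Big(\frac{v_c}{v_a}\Big)^r\big(M^{(r)}_{ca}-M^{(r)}_{cb}\big)^2\Big].
\end{equation}
This is symmetric in $a,b$, because $r(a,b)\geq2$ implies $\om_a=\om_b$. The lower bound uses the condition
\begin{equation}\label{eq:A2}
\text{for every $b$, at least one of the laws $\nu_{1b},\dots,\nu_{kb}$ is not a point mass.}
\end{equation}

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:A1}, \eqref{eq:A2} and $2\leq r<\infty$. Then $\mathcal R_n(T)\to0$ if and only if $T/n^{2-1/r}\to\infty$. If $\tau=T^r/n^{2r-1}$ satisfies $\tau\to\infty$ and $\tau=O(\log n)$, then
\[
\mathcal R_n(T)=\exp\big(-(1+o(1))D\tau\big).
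\]
This rate is attained by a polynomial-time estimator that requires only $k$, $r$ and one sufficiently large tuning constant.
\end{theorem}

\begin{corollary}\label{cor:exact}
Under the same assumptions, let $T_*=(D^{-1}\log n)^{1/r}n^{2-1/r}$ and fix $\eta\in(0,1)$. If $T\geq(1+\eta)T_*$, the partition can be recovered exactly, in polynomial time, with probability tending to one. If $T\leq(1-\eta)T_*$, the minimax expected number of misclassified neurons is at least $n^{c}$ for some $c>0$ and $n$ large.
\end{corollary}

The corollary follows by applying Theorem \ref{thm:rate} at $(1\pm\eta)T_*$, since one may always discard data.

\begin{remark}
Below $T_*$ we bound the expected number of errors. We do not prove that exact recovery fails there with probability tending to one. The cases $r=1$ and $\snr=1$ are not treated, and the threshold for beating random guessing is determined only for the symmetric model.
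\end{remark}

\subsection{Consequences for the NFC model}

In \cite{CFIOP}, a weight inside $C_b$ has modulus $\mu_b>0$ with probability $p_b$, and a weight between communities has modulus $\mu_{\nsim}>0$ with probability $q$. Otherwise it is zero. Its sign is independent, and positive with probability $\beta$. Suppose $0<q<1$, so that \eqref{eq:A2} holds, and put
\[
\Delta^{(s)}_b:=\mu_b^sp_b-\mu_{\nsim}^sq .
\]
The $s$-th moments of the two laws differ by $\Delta_b^{(s)}$ for even $s$ and by $(2\beta-1)\Delta^{(s)}_b$ for odd $s$. If $\Delta_b^{(s)}$ vanishes for two values of $s$, the laws coincide. Hence $r\in\{1,2,4,\infty\}$, and Theorem \ref{thm:rate} covers all the identifiable cases that mean weights leave unresolved. When all mean weights are equal, so are the $v_a$, and substitution gives the following.

\begin{corollary}\label{cor:NFC}
Assume \eqref{eq:A1} and $0<q<1$.
\begin{itemize}
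\item[(i)] Suppose that $\beta=1/2$ or that all $\Delta_b^{(1)}$ vanish. If at most one $\Delta^{(2)}_b$ vanishes, then Theorem \ref{thm:rate} holds with
\[
\tau=\frac{T^2}{n^3},\qquad D=\frac18\min_{a\neq b}\big[\alpha_a(\Delta_a^{(2)})^2+\alpha_b(\Delta_b^{(2)})^2\big].
\]
In the symmetric model, the threshold of Theorem \ref{thm:weak} is $T=2n^{3/2}/|\Delta_1^{(2)}|$.
\item[(ii)] Suppose that $\beta=1/2$ and that all $\Delta_b^{(2)}$ vanish. If at most one $\Delta_b^{(4)}$ vanishes, then Theorem \ref{thm:rate} holds with
\[
\tau=\frac{T^4}{n^7},\qquad D=\frac1{96}\min_{a\neq b}\big[\alpha_a(\Delta_a^{(4)})^2+\alpha_b(\Delta_b^{(4)})^2\big].
\]
In the symmetric model, the threshold is $T=48^{1/4}\,n^{7/4}/|\Delta_1^{(4)}|^{1/2}$.
\end{itemize}
\end{corollary}

For example, take two equal communities with $\beta=\lambda=1/2$, all intensities equal to $1/2$, $p_1=p_2=0.9$ and $q=0.1$. All limiting firing rates equal $1/2$, and all the block covariance terms of \cite{CFIOP} vanish. The communities nevertheless begin to be recoverable at $T=10\,n^{3/2}$.

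The theorems also support the focus of \cite{CFIOP} on first and second order statistics. Firing rates and one-lag covariances attain both the threshold and the exponent, so longer lags and higher order correlations improve neither.

\appendix

\section{Hermite transforms of the one-lag correlations}\label{app:hermite}

In Appendices \ref{app:hermite}--\ref{app:lower} we assume $c\leq\tau\leq C\log n$, unless stated otherwise. Since $r\geq2$, this gives
\[
T\geq cn^{3/2},\qquad cn^{-1/4}\leq\eps=\tO(n^{-1/(2r)}),\qquad \eps^{r-1}=\tO(n^{-1/4}).
\]
For $1\leq s\leq r$, define
\[
F^{(s)}_e:=\frac{\He_s(\widehat Z_e)}{\eps^s\sqrt{s!}},\qquad N^{(s)}_e:=\eps^{r-s}\,\frac{\He_s(Z_e)-z_e^s}{\sqrt{s!}} .
\]

We first compute the means $z_e$. Let $M=M^{(1)}$, $V={\rm diag}(v_1,\dots,v_k)$ and $\boldsymbol\alpha={\rm diag}(\alpha_1,\dots,\alpha_k)$. By \eqref{eq:A1}, the Stein equation
\begin{equation}\label{eq:stein}
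\Psi=M^\top(\boldsymbol\alpha V+\boldsymbol\alpha\Psi\boldsymbol\alpha)M
\end{equation}
has a unique solution. It is obtained by iteration from $0$, so it is positive semidefinite. Put $\Phi=V^{-1/2}\Psi\boldsymbol\alpha MV^{-1/2}$. The next lemma is the one-lag approximation of \cite{CFIOP}, for general weight laws.

\begin{lemma}\label{lem:mean}
W.o.p., for all $i\in C_a$ and $j\in C_b$,
\[
m_i=\om_a+\tO(n^{-1/2}),\qquad z_{ij}/\eps=\sqrt{v_a/v_b}\;w_{ij}+\Phi_{ab}+\tO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.o.p.,
\[
\sum_{l\in C_c}A_{lj}=\alpha_cM_{cb}+\tO(n^{-1/2}),\qquad n\sum_{l\in C_c}A_{li}A_{lj}=\alpha_cM_{ca}M_{cb}+\tO(n^{-1/2})\quad(i\neq j).
\]
So $(\om_i)$ solves $m=\lambda\one+A^\top m$ up to $\tO(n^{-1/2})$. This map is a $\rho$-contraction in the supremum norm, which gives the first claim.

The covariances $\Sigma_{ij}={\rm Cov}_w(X_{i,0},X_{j,0})$, $i\neq j$, satisfy
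\[
\Sigma_{ij}=\sum_lA_{li}A_{lj}m_l(1-m_l)+\sum_{l\neq h}A_{li}\Sigma_{lh}A_{hj}.
\]
This is a $\rho^2$-contraction in the maximum norm, and by \eqref{eq:stein} the array $\Psi_{g_ig_j}/n$ solves it up to $\tO(n^{-3/2})$. Thus $n\Sigma_{ij}=\Psi_{ab}+\tO(n^{-1/2})$. Insert this in
${\rm Cov}_w(X_{i,0},X_{j,1})=m_i(1-m_i)A_{ij}+\sum_{l\neq i}\Sigma_{il}A_{lj}$.
\end{proof}

We use the following consequence of the bound of Vu \cite{Vu} and Talagrand's concentration inequality for convex functions. Let a symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by a power of $\log n$, with off-diagonal variances at most a constant $\varsigma^2>0$. Then, for each $\eta>0$,
\begin{equation}\label{eq:vu}
\text{its norm is at most $(2+\eta)\varsigma\sqrt n$ with probability at least $1-e^{-n^c}$.}
\end{equation}
By dilation, the bound $C\sqrt n$ holds for nonsymmetric matrices with independent entries.

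Proposition \ref{prop:hermite} gives $\widehat Z_e-Z_e=\tO(T^{-1/2})$ and $Z_e=\tO(1)$ w.o.p. Hence $\He_s(\widehat Z_e)-\He_s(Z_e)=\tO(n^{-3/4})=o(\eps^r)$. Together with Lemma \ref{lem:mean}, this yields
\begin{equation}\label{eq:decomp}
F^{(s)}_{ij}=\Gamma^{(s)}_{g_ig_j}+\eps^{-r}N^{(s)}_{ij}+R^{(s)}_{ij},\qquad
\Gamma^{(s)}_{ab}:=\frac1{\sqrt{s!}}\int\big(\sqrt{v_a/v_b}\,x+\Phi_{ab}\big)^s\nu_{ab}(dx).
\end{equation}
Here $R^{(s)}_{ij}$ is a bounded centered function of $w_{ij}$, plus a term that is uniformly $o(1)$ w.o.p. By \eqref{eq:vu} and Hoeffding's inequality, w.o.p.,
\begin{equation}\label{eq:R}
\|R^{(s)}\|=o(n),\qquad \max_{i,c}\Big(\Big|\sum_{j\in C_c}R^{(s)}_{ij}\Big|+\Big|\sum_{j\in C_c}R^{(s)}_{ji}\Big|\Big)=o(n).
\end{equation}

It remains to control the noise.

\begin{lemma}\label{lem:noise}
Let $N=N^{(r)}$, or $N=KN^{(s)}$ with $s<r$ and $K$ any constant. Put $\overline N=(N+N^\top)/\sqrt{2n}$. The following hold under $\Pb_w$, uniformly over admissible $w$.
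\begin{itemize}
\item[(i)] W.o.p., $\|\overline N\|\leq2+o(1)$ and $\|N\|\leq C\sqrt n$.
\item[(ii)] Let $(c_e)$ have at most $2n$ nonzero entries, with $\sum c_e^2\leq1$ and $\max|c_e|=O(n^{-1/2})$. If $x\to\infty$ and $x=O(\sqrt{\log n})$, then $\Pb_w(|\sum c_eN_e|\geq x)\leq e^{-(1-o(1))x^2/2}$.
\item[(iii)] Let $N=N^{(r)}$ and let $u\in\{\pm n^{-1/2}\}^n$ be deterministic. For fixed $h$, $u^\top\overline N^hu$ converges in probability to the $h$-th moment of the semicircle law on $[-2,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Comparison with independent entries.} For a polynomial $f=\sum_df_d\He_d$, put $\|f\|_*=\sum_d|f_d|b(d)$. By \eqref{eq:hermite}, $|\Ex_w\prod_ef_e(Z_e-z_e)|\leq\prod_e\|f_e\|_*$ whenever the total degree is at most $\log^3n$. The addition formula for Hermite polynomials gives $N^{(s)}_e=f(Z_e-z_e)$ with
\[
f=\frac{\eps^{r-s}}{\sqrt{s!}}\sum_{d=1}^s\binom sdz_e^{s-d}\,\He_d .
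\]
Recall that $|z_e|\leq C\eps$, and that the Hermite coefficients of a polynomial are bounded by its Gaussian $L^2$ norm. Therefore
\[
\|f\|_*\leq C(\eps^{r-1}n^{-0.3}+n^{-0.6})=o(n^{-0.54}),\qquad
\|f^2\|_*=\mathbf 1_{\{s=r\}}+o(1),\qquad \|f^h\|_*\leq(Ch)^{Ch}.
\]

Fix $\eta\in(0,1)$. Let $l=\lfloor\log^2n\rfloor$ and $L=(\log n)^{C_0}$. Let $\zeta_e$ be i.i.d.\ centered variables with the two values $L$ and $-(1+\eta)/L$. They have variance $1+\eta$. For $C_0$ large, $\Ex[\zeta_e^h]\geq L^{h-2}/2\geq(Ch)^{Ch}$ for $3\leq h\leq2l$. Setting $\widetilde N_e=n^{-0.54}+\zeta_e$, we obtain
\begin{equation}\label{eq:dominate}
\big|\Ex_w[N_{e_1}\cdots N_{e_h}]\big|\leq\Ex[\widetilde N_{e_1}\cdots\widetilde N_{e_h}]\qquad\text{for all }e_1,\dots,e_h\text{ and }h\leq2l .
\end{equation}

\emph{Proof of (i).} Expand the trace and use \eqref{eq:dominate} and \eqref{eq:vu}. The mean of $\widetilde N$ has norm $n^{0.46}$, and $\|\widetilde N\|\leq 2nL$ always. So
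\[
\Ex_w\,{\rm tr}\,\overline N^{2l}\leq n\,\Ex\big\|(\widetilde N+\widetilde N^\top)/\sqrt{2n}\big\|^{2l}\leq n(2+C\eta)^{2l}.
\]
Markov's inequality gives the first bound, since $l\gg\log n$ and $\eta$ is arbitrary. The second follows in the same way from ${\rm tr}\,(NN^\top)^l$.

\emph{Proof of (ii).} Let $\varphi$ be the Taylor polynomial of $\cosh$ of degree $2l$. By \eqref{eq:dominate},
\[
\Ex_w\,\varphi\Big(x\sum c_eN_e\Big)\leq\Ex\cosh\Big(x\sum|c_e|\widetilde N_e\Big)\leq e^{(1+\eta+o(1))x^2/2}.
\]
The last step uses $xL\max|c_e|\to0$ and $xn^{-0.54}\sum|c_e|\to0$. Since $l\gg x^2$, we have $\varphi(x^2)\geq e^{x^2}/3$. Now apply Markov's inequality.

\emph{Proof of (iii).} For $j=1,2$, expand $\Ex_w[(u^\top\overline N^hu)^j]$ over $j$ walks of length $h$. Each term has a prefactor of order $n^{-j-jh/2}$. Consider a shape in which $s_1$ unordered pairs are traversed once and $s_2$ more than once. It has at most $s_1+s_2+j$ vertices, and $s_1+2s_2\leq jh$. By \eqref{eq:hermite} and the bounds on $\|f^h\|_*$, its total contribution is
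\[
O\big(n^{s_1+s_2-jh/2-0.54s_1}\big)=O\big(n^{-0.04s_1}\big).
\]
So only the shapes with $s_1=0$ matter, and their prefactors have bounded sum. By \eqref{eq:hermite}, each expectation is within $o(1)$ of its value when the $N_e$ are i.i.d.\ copies of $\He_r(G)/\sqrt{r!}$, with $G$ standard Gaussian. As in Wigner's computation, the surviving shapes are $j$ disjoint trees with every edge traversed twice. The first two moments therefore converge to the semicircle moment and to its square.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:weak}(ii)]
In the symmetric model $v_a$ and $\Phi_{ab}$ are constant, so $\Gamma^{(r)}_{g_ig_j}$ is a constant plus $\Delta\sigma_i\sigma_j/(2\sqrt{r!})$. Let $u=\sigma/\sqrt n$ and $\vartheta={\rm sign}(\Delta)\sqrt{\snr}$. We have $u^\top\one=0$, and $\one^\top\overline N\one/n\to0$ by Lemma \ref{lem:noise}(iii). Hence \eqref{eq:decomp} and \eqref{eq:R} give
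\[
\Big\|\frac{H}{\sqrt{2n\,r!}}-\big(\vartheta uu^\top+\overline N\big)\Big\|\to0\quad\text{in probability}.
\]
Changing all signs if necessary, suppose $\vartheta>1$.

We now use the usual rank-one argument \cite{BGN}. By Lemma \ref{lem:noise}(i) and (iii), $G_n(x)=u^\top(x-\overline N)^{-1}u$ converges to $G(x)=(x-\sqrt{x^2-4})/2$, together with its derivative, locally uniformly on $(2,\infty)$. Thus $\vartheta G_n(x)=1$ has a root $x_n\to\vartheta+1/\vartheta$. This root is an eigenvalue of $\vartheta uu^\top+\overline N$ with eigenvector $(x_n-\overline N)^{-1}u$. The squared cosine between this vector and $u$ is
\[
-G_n(x_n)^2/G_n'(x_n)\to1-\vartheta^{-2}.
\]
By interlacing, all other eigenvalues have modulus at most $2+o(1)$. The Davis--Kahan theorem transfers the limit to $\widehat u$.

For the rounding, let $c_0=(1-1/\snr)^{1/2}$. Draw independent signs $\widehat\sigma_i$ whose means are the numbers $2c_0\sqrt n\,\widehat u_i$ truncated to $[-1,1]$. Truncation changes a number $y$ by at most $y^2/4$. So $|\ip{\widehat\sigma}{\sigma}|/n\geq2c_0^2-c_0^2-o_{\Pb}(1)$.
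\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Let $\tau\to\infty$. Add a layer $F^{(0)}_{ij}=\widehat m_j$, for which \eqref{eq:decomp} and \eqref{eq:R} hold with $\Gamma^{(0)}_{ab}=\om_b$ and $N^{(0)}=0$. For a constant $K$, put
\[
\bF_{ij}=\big(KF^{(0)}_{ij},KF^{(0)}_{ji},\dots,KF^{(r-1)}_{ij},KF^{(r-1)}_{ji},F^{(r)}_{ij},F^{(r)}_{ji}\big)\in\mathbb R^{2r+2}.
\]
Define $\bG_{ab}$ in the same way from the $\Gamma^{(s)}$. Let $\bE_{ij}=\bF_{ij}-\bG_{g_ig_j}$ and $d_{ab}^2=\sum_c\alpha_c|\bG_{ac}-\bG_{bc}|^2$.

\medskip\noindent
{\bf Claim.} For $K$ large, $d_{ab}^2\geq8D$ for all $a\neq b$.

\medskip\noindent
{\bf Proof of the claim.} Suppose $s=r(a,b)\geq2$. Columns $a$ and $b$ of $M$ agree. So $v_a=v_b$ and, by \eqref{eq:stein}, $\Phi_{ac}=\Phi_{bc}$ and $\Phi_{ca}=\Phi_{cb}$. The layers below $s$ therefore agree for $a$ and $b$, while
\[
\Gamma^{(s)}_{ac}-\Gamma^{(s)}_{bc}=\Big(\frac{v_a}{v_c}\Big)^{s/2}\frac{M^{(s)}_{ac}-M^{(s)}_{bc}}{\sqrt{s!}},\qquad
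\Gamma^{(s)}_{ca}-\Gamma^{(s)}_{cb}=\Big(\frac{v_c}{v_a}\Big)^{s/2}\frac{M^{(s)}_{ca}-M^{(s)}_{cb}}{\sqrt{s!}} .
\]
This gives $d_{ab}^2=8D_{ab}$ if $s=r$, and $d_{ab}^2\geq cK^2$ if $s<r$.

Suppose $r(a,b)=1$. It suffices to show that layer $0$ or layer $1$ separates $a$ and $b$. If neither does, then $v_a=v_b$. We have $\Gamma^{(1)}=V^{-1/2}(V\boldsymbol\alpha^{-1}+\Psi)\boldsymbol\alpha MV^{-1/2}$, and $V\boldsymbol\alpha^{-1}+\Psi$ is positive definite. So equality of columns $a,b$ of $\Gamma^{(1)}$ forces that of columns $a,b$ of $M$, and hence that of rows $a,b$ of $\Phi$. Equality of rows $a,b$ of $\Gamma^{(1)}$ now forces that of rows $a,b$ of $M$. This contradicts $r(a,b)=1$ and proves the claim.

\medskip
The estimator has three steps.
\begin{enumerate}
\item Replace each of the $2r+2$ coordinate matrices of $\bF$ by its best rank-$k$ approximation and place them side by side. Cluster the $n$ rows by a deterministic constant-factor approximation of $k$-means, for example by taking the best $k$ rows as centers.
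\item Let $\widehat\bG_{ac}$ be the average of $\bF$ over the estimated block $(a,c)$.
\item Repeat $\lceil\log_2n\rceil+1$ times: replace the current labeling $g'$ by $i\mapsto\arg\min_a\sum_j|\bF_{ij}-\widehat\bG_{ag'_j}|^2$.
\end{enumerate}

Since $\eps^{-r}\sqrt n=n/\sqrt\tau$, Lemma \ref{lem:noise}(i) and \eqref{eq:R} show that w.o.p.\ every coordinate matrix of $\bE$ has norm $o(n)$. We work on this event. The rank-$k$ approximations are within $o(n)$ of the block matrices in Frobenius norm, and the true centers are at distance at least $c\sqrt n$. Hence Step 1 makes $o(n)$ errors after renaming the labels \cite[Lemma 5.3]{LR}. It follows that $\widehat\bG=\bG+o(1)$.

For $a\neq b$, write $\delta_c=\bG_{bc}-\bG_{ac}$ and $\widehat\delta_c=\widehat\bG_{bc}-\widehat\bG_{ac}$. Fix a small $\eta>0$ and a large $K'$. Call $i\in C_a$ \emph{bad} if, for some $b\neq a$ or some $c$,
\[
\sum_j\ip{\bE_{ij}}{\delta_{g_j}}\geq(1-\eta)\frac{nd_{ab}^2}{2}\qquad\text{or}\qquad\Big|\sum_{j\in C_c}\bE_{ij}\Big|\geq K'n .
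\]
By the norm bound, the number $n_{\rm bad}$ of bad neurons is $o(n)$.

Suppose that $g'$ has $h=o(n)$ errors and that the update gives $i\in C_a$ the label $b\neq a$. Expanding the squares, we get $\sum_j\ip{\bE_{ij}}{\widehat\delta_{g'_j}}\geq(1-o(1))nd_{ab}^2/2$. If $i$ is not bad, this implies
\[
\sum_j\ip{\bE_{ij}}{\widehat\delta_{g'_j}-\widehat\delta_{g_j}}\geq\eta nd_{ab}^2/4 .
\]
The vector $(\widehat\delta_{g'_j}-\widehat\delta_{g_j})_j$ has squared norm $O(h)$. So the squares of the left-hand side sum over $i$ to $o(n^2)h$, and there are at most $h/2$ such neurons in total. The update therefore makes at most $n_{\rm bad}+h/2$ errors. By induction, the final labeling makes at most $2n_{\rm bad}$ errors.

It remains to bound the probability that $i$ is bad. In the first condition, the terms $R^{(s)}$ contribute $o(n)$ w.o.p.\ by \eqref{eq:R}. The layers $s<r$ contribute more than $\eta nd_{ab}^2/2$ with probability at most $e^{-D\tau}$, by Lemma \ref{lem:noise}(ii) applied to large multiples of $N^{(s)}$. Layer $r$ contributes $\eps^{-r}$ times a linear form in $N^{(r)}$ whose coefficient vector has norm at most $(1+o(1))\sqrt n\,d_{ab}$. Apply Lemma \ref{lem:noise}(ii) with $x=(1-3\eta)d_{ab}\sqrt\tau/2$. By the claim, the resulting bound is $\exp(-(1-3\eta)^2(1-o(1))D\tau)$. The same lemma bounds the probability of the second condition by $e^{-D\tau}$ when $K'$ is large.

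Since $\eta$ is arbitrary and $\tau=O(\log n)$, we conclude that $\Ex_g[\ell(\widehat g,g)]\leq e^{-(1-o(1))D\tau}$, uniformly in $g\in\mathcal G_n$.
\end{proof}

\section{Comparison with a Gaussian experiment}\label{app:compare}

We hide the weights on a set $\mathcal H\subset[n]^2$ and reveal all the others. Two choices are needed.

\medskip\noindent
{\bf Case I.} The model is symmetric, all labels are unknown, and $\mathcal H=[n]^2$.

\medskip\noindent
{\bf Case II.} All labels are known except $g_i\in\{a,b\}$, where $r(a,b)=r$. For a constant $L$, let $\mathcal K\subset[n]\setminus\{i\}$ contain $\lceil L\eps^{-2}\rceil=O(\sqrt n)$ neurons from each community. Let $\mathcal H=\{(h,j):h\in\mathcal K\cup\{i\}\text{ or }j=i\}$.

\medskip
The rows in $\mathcal K$ are hidden because otherwise the firing rate of $j$ would give extra information on $w_{ij}$, and the constant in the lower bound would not be sharp.

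In both cases, $\om_h$, $v_h$, $M_{g_hg_j}$ and the law of the revealed weights do not depend on the unknown labels. Put $\tw_{hj}=w_{hj}-M_{g_hg_j}$ on $\mathcal H$ and $\tw_{hj}=0$ elsewhere. For constants $\eta,K_0>0$, the \emph{Gaussian experiment} consists of the revealed weights and of
\begin{equation}\label{eq:gauss}
S_{hj}=(1+\eta)\,\eps\sqrt{v_h/v_j}\;\tw_{hj}+G_{hj}\quad((h,j)\in\mathcal H),\qquad
U_j=K_0\,\eps\sum_h\om_h\tw_{hj}+G_j\quad(j\in[n]),
\end{equation}
where the $G$'s are independent standard Gaussian variables.

\begin{proposition}\label{prop:compare}
For each $\eta>0$ there is $K_0$ such that, in each case, a trajectory $X'$ can be generated from the Gaussian experiment, without using the unknown labels, with the following property. For each fixed $\kappa\in(0,1)$, uniformly in $g$ and in the event $E$,
\begin{align*}
\text{Case I:}&\quad\Pb_g(X\in E)\leq e^{\tO(T/n)}\,\Pb_g(X'\in E)^\kappa+n^{-\omega(1)},\\
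\text{Case II:}&\quad\Pb_g(X'\in E)\leq2\,\Pb_g(X\in E)^\kappa+n^{-\omega(1)}.
\end{align*}
\end{proposition}

\begin{proof}
Start the chain $\lceil\log^2n\rceil$ steps earlier from independent ${\rm Ber}(\om_j)$ variables. By the representation in Appendix \ref{app:aux}, this changes the law of the observations by at most $n\rho^{\log^2n}$ in total variation. We shift time so that this chain starts at $0$ and runs for $(1+o(1))T$ steps. Below, $\om=(\om_j)_{j\in[n]}$, and all estimates hold w.o.p.

\medskip\noindent
\emph{Step 1: estimates on the chain.} Let $\tA=\tw/n$, with columns $\ta_j$. By \eqref{eq:vu}, $\|\tA\|=O(n^{-1/2})$. Put $p_0=q_0=\om$ and
\[
p_t=\lambda\one+A^\top X_{t-1},\qquad q_t=p_t-\tA^\top X_{t-1},\qquad \xi_t=X_t-p_t .
\]
Note that $q_t$ does not involve the hidden weights. Let $\delta=\lambda\one+A^\top\om-\om$. Its entries are $\tO(n^{-1/2})$ by Hoeffding's inequality. Iterating $p_t-\om=\delta+A^\top\xi_{t-1}+A^\top(p_{t-1}-\om)$ gives
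\[
\ip{x}{p_t-\om}=\sum_{s=0}^{t-1}\ip{A^sx}{\delta}+\sum_{s=1}^t\ip{A^sx}{\xi_{t-s}} .
\]
For $s\geq1$ the entries of $A^s$ are at most $B\rho^{s-1}/n$ in modulus, so $\|A^s\|\leq B\rho^{s-1}$. By Azuma's inequality, for each vector $x$ that depends only on $w$,
\begin{equation}\label{eq:azuma}
|\ip{x}{p_t-\om}|\leq|\ip x\delta|+\tO(|Ax|).
\end{equation}
In particular, the entries of $p_t-\om$ are $\tO(n^{-1/2})$.

Let $n_j$ be the number of hidden entries in column $j$. Call the column \emph{full} if $n_j=n$, and \emph{short} otherwise, in which case $n_j=O(\sqrt n)$. Write $X_{t-1}=\om+\xi_{t-1}+(p_{t-1}-\om)$. The inequalities of Hoeffding and Azuma then give
\begin{equation}\label{eq:pq}
p_{j,t}-q_{j,t}=\ip{\ta_j}{X_{t-1}}=\tO(\sqrt{n_j}/n).
\end{equation}

\medskip\noindent
\emph{Step 2: the design.} With a fresh standard Gaussian vector $G^\circ$, split $U$ into $U'=(U+G^\circ)/\sqrt2$ and $U''=(U-G^\circ)/\sqrt2$. Given $w$, these are independent, with identity covariance and mean $K_1\sqrt T\,\tA^\top\om$, where $K_1=K_0/\sqrt2$. Define centering vectors by $c_0=\om$ and
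\[
c_t=q_t+U'/(K_1\sqrt T)\quad\text{in Case I},\qquad c_t=q_t\quad\text{in Case II}.
\]
The entries of $c_t-\om$ are $\tO(n^{-1/2})$. Put $y^j_t=X_t-c_t$ if column $j$ is full, and $y_t^j=X_t-\om$ if it is short.

We apply Proposition \ref{prop:sim}, conditionally on $(w,U')$, to the bits $X_{j,t}$ ordered by time. The parameter $\theta$ is the mean of $(S,U'')$. The bit $X_{j,t}$ has baseline $q_{j,t}$, truncated to $[c,1-c]$; the truncation is inactive w.o.p. Its vector $u$ is zero for $t=0$. For $t\geq1$ its only nonzero coordinates are
\[
\frac{\sqrt{v_j/v_h}\;y^j_{h,t-1}}{(1+\eta)\sqrt T}\quad\text{at $S_{hj}$, for }(h,j)\in\mathcal H,\qquad\frac1{K_1\sqrt T}\quad\text{at }U''_j .
\]
Then $\ip\theta u=\ip{\ta_j}{\om+y^j_{t-1}}$. The residual $p_{j,t}-q_{j,t}-\ip\theta u$ is zero for a short column. For a full column it equals $\ip{\ta_j}{c_{t-1}-\om}=\tO(n^{-1/2})$. By \eqref{eq:pq}, $\ip\theta u=\tO(\sqrt{n_j}/n)$. Since also $|u|^2\leq Cn/T$, condition (a) holds.

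\medskip\noindent
\emph{Step 3: condition (b).} Let $\Xi$ be the matrix with entries $\xi_{h,t}/\sqrt{v_h}$. Each of its columns has conditional covariance $(1+o(1))I_n$ and squared norm $O(n)$. By \eqref{eq:freedman} below, $\|\Xi\|^2\leq(1+o(1))T$.

We claim that the matrix with columns $y^j_t-\xi_t$, restricted to the hidden rows of column $j$, has norm $o(\sqrt T)$. For a short column these vectors are restrictions of $p_t-\om$, and they have norm $o(1)$. For the full column of Case II they equal $p_t-q_t$, which has norm $o(1)$ by \eqref{eq:pq}. In Case I, for $t\geq1$,
\[
y^j_t-\xi_t=\tA^\top\xi_{t-1}+\tA^\top(p_{t-1}-\om)+\big(\tA^\top\om-U'/(K_1\sqrt T)\big).
\]
The last two terms have norm $o(1)$, and the first forms a matrix of norm at most $\|\tA\|\,\|\Xi\|=o(\sqrt T)$. This proves the claim.

The matrix in (b) is block diagonal, with one block for each $j$, and $q_{j,t}(1-q_{j,t})=(1+o(1))v_j$. The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. So block $j$ has norm at most
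\[
(1+o(1))\big[(1+\eta)^{-2}+(K_1^2v_j)^{-1}\big],
\]
which is below $1-c$ when $K_0$ is large.

\medskip\noindent
\emph{Step 4: condition (c).} The fourth powers sum to $\tO(T\sum_jn_j^2/n^4)$. This is $\tO(T/n)$ in Case I and $\tO(\eps^2)$ in Case II. In Case I, the squared residuals sum to $\sum_t|\tA^\top(c_{t-1}-\om)|^2=\tO(T/n)$.

In Case II only column $i$ has a residual. The entries of $\ta_i$ are centered, independent, of size $O(1/n)$, and independent of the other columns of $A$. Treating the single entry $(i,i)$ separately, Hoeffding's inequality gives
\[
\ip{\ta_i}\delta=\tO(n^{-1}),\qquad (A\ta_i)_h=\tO(n^{-3/2}),\qquad (\tA\ta_i)_h=\tO(n^{-3/2}).
\]
Moreover $(\tA\ta_i)_h=O(n^{-2})$ for $h\notin\mathcal K\cup\{i\}$. Hence $\ip{\ta_i}{p_t-\om}=\tO(n^{-1})$ by \eqref{eq:azuma}, and $\ip{\ta_i}{p_t-q_t}=\ip{\tA\ta_i}{X_{t-1}}=\tO(n^{-1})$. The squared residuals therefore sum to $\tO(\eps^2)$.

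Thus (c) holds with $h=\tO(T/n)$ in Case I and with $h=o(1)$ in Case II. The kernel uses only $U'$, the revealed weights and known quantities. Averaging over $(w,U')$ with Jensen's inequality completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We use the following expansion. Let two bounded laws have the same first $r-1$ moments, and let their $r$-th moments differ by $\Delta$. For a fixed vector $\mathbf a\neq0$, let $f_+$ and $f_-$ be the densities of $\eps x\mathbf a+G$, where $x$ has one or the other law and $G$ is a standard Gaussian vector. Write $f_\pm=f_0(1\pm\psi)$ with $f_0=(f_++f_-)/2$. Expanding $\exp(\eps x\ip{\mathbf a}y-\eps^2x^2|\mathbf a|^2/2)$ in powers of $\eps$ gives
\begin{equation}\label{eq:expand}
\psi(y)=\frac{\eps^r|\mathbf a|^r\Delta}{2\,r!}\,\He_r\Big(\frac{\ip{\mathbf a}y}{|\mathbf a|}\Big)+O\big(\eps^{r+1}e^{C|y|}\big),\qquad
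\int\psi^2f_0=\frac{\eps^{2r}|\mathbf a|^{2r}\Delta^2}{4\,r!}+o(\eps^{2r}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:weak}(i)]
Fix $x\in(0,1)$ and choose $\eta$ with $(1+\eta)^{2r}\snr<1$. Consider Case I.

\medskip\noindent
\emph{Step 1: estimators based on $S$.} Relative to the law $\Pb_0$ under which the entries of $S$ are i.i.d.\ with density $f_0$, the likelihood is $L_\sigma=\prod_{h,j}(1+\sigma_h\sigma_j\psi(S_{hj}))$. With $\chi=\int\psi^2f_0$,
\[
\Ex_0[L_\sigma L_{\sigma'}]=\prod_{h,j}(1+\chi\sigma_h\sigma_j\sigma_h'\sigma_j')\leq e^{\chi\ip\sigma{\sigma'}^2},\qquad n\chi\to\tfrac12(1+\eta)^{2r}\snr<\tfrac12 .
\]
For an estimator $\widehat\sigma(S)$, let $Y(S)$ be the average over balanced $\sigma$ of $L_\sigma\mathbf 1_{\{\ip{\widehat\sigma}\sigma\geq xn\}}$. Then $\Pb(\ip{\widehat\sigma}\sigma\geq xn)=\Ex_0[Y]$.

Two independent draws from any law supported on $\{\sigma:\ip{\widehat\sigma}\sigma\geq xn\}$ satisfy $\Ex\ip\sigma{\sigma'}=|\Ex\sigma|^2\geq x^2n$. So their inner product is at least $x^2n/2$ with probability at least $x^2/2$. For independent uniform balanced vectors, $\Pb(\ip\sigma{\sigma'}=y)\leq(n+1)e^{-y^2/(2n)}$. Therefore
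\[
\Ex_0[Y^2]\leq\frac{2(n+1)}{x^2}\sum_{x^2n/2\leq y\leq n}e^{\chi y^2-y^2/(2n)}\leq e^{-cn}.
\]
Hence $\Pb(|\ip{\widehat\sigma}\sigma|\geq xn)\leq e^{-c_1n}$ for some $c_1>0$, uniformly over estimators based on $S$, including randomized ones.

\medskip\noindent
\emph{Step 2: adding $U$.} Since the communities have equal sizes, the density $f$ of $U_j$ depends neither on $g$ nor on $j$. Fix $g$ and put $\iota_j=\log\big(f(U_j\mid S_{\cdot j})/f(U_j)\big)$. These variables are independent, and their mean is the mutual information $I(U_j;S_{\cdot j})$.

The conditional laws of $S_{hj}$ given $\tw_{hj}$ have a common component of mass $1-C\eps$. So $S_{\cdot j}$ can be generated from $(\tw_{hj})_{h\in R}$, where the random set $R$ contains each $h$ independently with probability $C\eps$. By the chain rule and the independence of the weights, for each fixed set $R$,
\[
I\big(U_j;(\tw_{hj})_{h\in R}\big)\leq\sum_{h\in R}I\big(U_j;\tw_{hj}\mid\tw_{1j},\dots,\tw_{h-1,j}\big).
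\]
Averaging over $R$ gives $\Ex[\iota_j]\leq C\eps\,I(U_j;\tw_{\cdot j})\leq C\eps\log({\rm Var}\,U_j)=o(1)$.

Also $\Ex[e^{-\iota_j}]\leq1$. Since the conditional density is at most $1$, $\Ex[e^{\iota_j/2}]\leq\int\sqrt f\leq Cn$. Thus $\iota_j$ has subexponential norm $O(\log n)$, and Bernstein's inequality gives
\[
\Pb_g\Big(\sum_j\iota_j\geq c_1n/2\Big)\leq e^{-cn/\log^2n}.
\]
Off this event, the law of $(g,S,U)$ is at most $e^{c_1n/2}$ times the law under which $U$ is independent of $(g,S)$. By Step 1, any estimator based on $(S,U)$ satisfies $|\ip{\widehat\sigma}\sigma|\geq xn$ with probability at most $2e^{-cn/\log^2n}$.

\medskip\noindent
\emph{Step 3: spike trains.} Apply Step 2 to $\widehat\sigma(X')$. Use Proposition \ref{prop:compare} with $\kappa=1/2$, and average over $g$. This gives
\[
\Pb\big(|\ip{\widehat\sigma(X)}\sigma|\geq xn\big)\leq\exp\big(\tO(n^{1-1/r})-cn/\log^2n\big)+n^{-\omega(1)}\to0 .\qedhere
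\]
\end{proof}

The lower bound in Theorem \ref{thm:rate} relies on the following lemma, which is proved at the end of this section.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:A2} and $\tau\to\infty$. Let $D'>D_{ab}$. For $\eta$ small and $L$ large, the laws $P_a,P_b$ of the Gaussian experiment of Case II under $g_i=a$ and $g_i=b$ satisfy $\int dP_a\wedge dP_b\geq e^{-D'\tau}$ for $n$ large.
\end{lemma}

\begin{proof}[End of the proof of Theorem \ref{thm:rate}]
Let $\tau\to\infty$ and choose $a,b$ with $r(a,b)=r$ and $D_{ab}=D$. Fix integers $n_c$ with sum $n$ and $|n_c-\alpha_cn|<1$. Choose $i$ uniformly. Label the other neurons uniformly, with $n_c-\mathbf 1_{\{c=a\}}$ of them in community $c$. Under either hypothesis $g_i=a$ or $g_i=b$, we have $g\in\mathcal G_n$, and given $g$ the neuron $i$ is uniform in its community.

An estimator $\widehat g$ yields a test: permute its labels to best match $g$ outside $i$, and decide $a$ if the resulting label of $i$ is $a$. If $\ell(\widehat g,g)<\min_c\alpha_c/3$ and $n$ is large, this permutation is the one that attains $\ell(\widehat g,g)$. By Markov's inequality, the average sum of the two error probabilities is therefore at most $C\max_g\Ex_g[\ell(\widehat g,g)]$.

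Now condition on $i$ and the other labels, and apply the test to $X'$. By Lemma \ref{lem:test}, its error probabilities sum to at least $e^{-D'\tau}$. Since $\tau=O(\log n)$, Proposition \ref{prop:compare} shows that on $X$ they sum to at least $ce^{-D'\tau/\kappa}$. Letting $D'\downarrow D$ and $\kappa\uparrow1$ gives $\mathcal R_n(T)\geq e^{-(1+o(1))D\tau}$.

Finally, let $\tau$ be arbitrary. The risk $\mathcal R_n(T)$ is nonincreasing in $T$, so the upper bound gives $\mathcal R_n(T)\to0$ whenever $\tau\to\infty$. Suppose that $\mathcal R_n(T)\to0$ along a subsequence on which $\tau$ is bounded. Increase $T$ so that the new value $\tau'\leq\log n$ tends to infinity more slowly than $\log(1/\mathcal R_n(T))$. This contradicts the lower bound just proved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We begin with a Gaussian approximation. Let $Y$ be a sum of independent centered variables $Y_h$. The mean central limit theorem \cite{Goldstein} bounds the Wasserstein-$1$ distance between $Y$ and $\mathcal N(0,{\rm Var}\,Y)$ by $\sum\Ex|Y_h|^3/\sum\Ex Y_h^2$. If $|Y_h|\leq C\eps$, this is $O(\eps)$. After adding to both an independent Gaussian variable of variance at least $1/2$, the total variation distance is also $O(\eps)$.

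We apply this conditionally on $S$. The hidden weights remain independent given $S$. When all $|S_{hj}|\leq\log n$, their conditional laws have density $1+o(1)$ relative to their prior laws, so their variances change by factors $1+o(1)$.

Leave out $U_i$ and the revealed weights. The remaining data split into independent pieces: the variables $S_{hi}$ for $h\in[n]$, and the triples $(S_{ij},S_{\mathcal Kj},U_j)$ for $j\neq i$. For each piece $e$, write its laws under $a$ and $b$ as $(1\pm\psi_e)Q_e$. Let $Q=\bigotimes_eQ_e$.

\medskip\noindent
\emph{Incoming weights.} For the piece $S_{hi}$ with $h\in C_c\setminus\{i\}$, \eqref{eq:expand} gives
\[
\Ex_Q[\psi_e^2]=\frac{\eps^{2r}}{4\,r!}\Big((1+\eta)^2\frac{v_c}{v_a}\Big)^r\big(M^{(r)}_{ca}-M^{(r)}_{cb}\big)^2+o(\eps^{2r}).
\]
The piece $S_{ii}$ has $\Ex_Q[\psi_e^2]=O(\eps^{2r})$, since $M^{(s)}_{aa}=M^{(s)}_{ba}=M^{(s)}_{bb}$ for $s<r$.

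\medskip\noindent
\emph{Outgoing weights.} Let $j\in C_c\setminus\{i\}$. Split the noise $G_j$ in two, to write $U_j=Y/\sqrt2+W$ with
\[
Y=\sqrt2K_0\eps\,\om_a\tw_{ij}+G',\qquad W=K_0\eps\sum_{h\in\mathcal K}\om_h\tw_{hj}+G''/\sqrt2 .
\]
Let $\psi^\circ(S_{ij},Y)$ be the function in \eqref{eq:expand} for $\mathbf a=(a_1,a_2)=((1+\eta)\sqrt{v_a/v_c},\sqrt2K_0\om_a)$. Then
\[
\psi_e=\Ex_Q[\psi^\circ(S_{ij},Y)\mid S_{ij},S_{\mathcal Kj},U_j].
\]
By the approximation above, the law of $(S_{ij},Y,W-\Ex[W\mid S_{\mathcal Kj}],S_{\mathcal Kj})$ is within $o(1)$ in total variation of a law with four independent components. The first two are standard Gaussian, and the third is $\mathcal N(0,\varsigma^2+1/2)$, where
\[
\varsigma^2=K_0^2L\sum_{c'\in[k]}\om_{c'}^2{\rm Var}(\nu_{c'c}).
\]
By \eqref{eq:A2}, the last sum is a positive constant.

Under this limiting law, Mehler's formula shows that the conditional expectation of the polynomial $|\mathbf a|^r\He_r((a_1S_{ij}+a_2Y)/|\mathbf a|)$ has second moment
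\[
r!\Big(a_1^2+\frac{a_2^2}{2(1+\varsigma^2)}\Big)^r\leq r!\,(a_1^2+C/L)^r .
\]
This passes to the actual law with error $o(1)$. Indeed, for a bounded function $\varphi$, $\Ex[\Ex[\varphi\mid\mathcal F]^2]$ is the supremum of $\Ex[2\varphi\phi-\phi^2]$ over $\mathcal F$-measurable $\phi$ with $|\phi|\leq\sup|\varphi|$. It is therefore Lipschitz in total variation. The polynomial can be truncated because its fourth moments are bounded. Hence
\[
\Ex_Q[\psi_e^2]\leq\frac{\eps^{2r}}{4\,r!}\Big((1+\eta)^2\frac{v_a}{v_c}+\frac CL\Big)^r\big(M^{(r)}_{ac}-M^{(r)}_{bc}\big)^2+o(\eps^{2r}).
\]

\medskip\noindent
\emph{The likelihood ratios.} Choose $D''\in(D_{ab},D')$. By \eqref{eq:D}, $\sum_e\Ex_Q[\psi_e^2]\leq2D''\tau$ for $\eta$ small and $L,n$ large. Also $\Ex_Q[\psi_e]=0$, and $\Ex_Q[\psi_e^4]=O(\eps^{4r})=o(1/n)$ by \eqref{eq:expand} and Jensen's inequality. So, in $Q$-probability,
\[
\max_e|\psi_e|\to0,\qquad\sum_e\psi_e=O(\sqrt\tau),\qquad\sum_e\big(\psi_e^2-\Ex_Q[\psi_e^2]\big)\to0 .
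\]
Consequently, with $Q$-probability tending to one, both products $\prod_e(1\pm\psi_e)$ are at least $e^{-(D''+o(1))\tau}$.

\medskip\noindent
\emph{The variable $U_i$.} Given $S_{\cdot i}$, under either hypothesis $U_i$ is within $o(1)$ in total variation of a Gaussian variable. By \eqref{eq:A2}, its variance has order $\eps^2n$. Under $a$ its mean is $K_0\eps\sum_h\om_h\phi_h$, where
\[
\phi_h=\Ex_a[\tw_{hi}\mid S_{hi}]=O(\eps e^{C|S_{hi}|}).
\]
Since $\Ex_a[\phi_h]=0$, we have $\Ex_Q[\phi_h]=-\Ex_Q[\phi_h\psi_e]=O(\eps^{r+1})$, where $e$ is the piece $S_{hi}$. Thus, in $Q$-probability,
\[
\sum_h\om_h\phi_h=O(n\eps^{r+1}+\eps\sqrt n)=O(\eps\sqrt{n\tau})=o(\sqrt n).
\]
The same holds under $b$. So with $Q$-probability tending to one, the two conditional laws of $U_i$ are close to centered Gaussian laws with comparable variances, and they have a common component of mass at least $c$.

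Integrating with respect to $Q$ gives $\int dP_a\wedge dP_b\geq ce^{-(D''+o(1))\tau}\geq e^{-D'\tau}$.
\end{proof}

\section{Proofs of the auxiliary results}\label{app:aux}

We use the following representation of the stationary chain. Each site $(j,t)$ draws an independent instruction:
\begin{itemize}
\item copy $X_{i,t-1}$ with probability $A_{ij}^+$, or take the value $1-X_{i,t-1}$ with probability $A_{ij}^-$, for $i\in[n]$;
\item take the value $1$ with probability $\lambda-\sum_iA_{ij}^-$, or $0$ with probability $1-\lambda-\sum_iA_{ij}^+$.
\end{itemize}
This reproduces \eqref{eq:model}. The value at a site is found by following its line of ancestors until a constant instruction is met. A line survives $u$ steps with probability at most $\rho^u$. It visits a given site other than its origin with probability at most $B/n$. This has two consequences.
\begin{itemize}
\item[(M1)] Consider a function of $d$ sites at times at least $t+u$ and a function of the sites at times at most $t$, both bounded by $1$. Their covariance is $O(d\rho^u)$, because the first depends only on the instructions after time $t$ unless a line survives $u$ steps.
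\item[(M2)] The joint law of a bounded number of distinct sites is within $O(1/n)$ in total variation of the product of its marginals. Indeed, their lines can be coupled with independent lines until two of them meet, which has probability $O(1/n)$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:hermite}]
Let $Y_{i,t}=(X_{i,t}-m_i)/\sqrt{m_i(1-m_i)}$ and $W_{(i,j),t}=Y_{i,t-1}Y_{j,t}$, so that $Z_e=T^{-1/2}\sum_tW_{e,t}$. By (M2), $|z_e|\leq C\eps$.

Consider the joint cumulant of $W_{e_1,t_1},\dots,W_{e_d,t_d}$, with $d\geq2$. Let $u$ be the largest gap between consecutive ordered times. If the variables on the two sides of this gap were independent, the cumulant would vanish. Expressing it through moments and using (M1), we bound it by $(Cd)^{Cd}\rho^u$. At most $d!\,T(u+1)^{d-1}$ tuples of times have largest gap $u$. Summing over $u$ gives
\begin{equation}\label{eq:cum}
|{\rm cum}(Z_{e_1},\dots,Z_{e_d})|\leq(Cd)^{Cd}\,T^{1-d/2}.
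\end{equation}
The same argument applies to $\sqrt T(\widehat m_i-m_i)$. The $d$-th moments of this variable and of $Z_e-z_e$ are thus at most $(Cd)^{Cd}$. Markov's inequality with $d\approx\log^2n$ proves the last assertions of the proposition.

For $d=2,3$ we need better bounds. Tuples with $u>\log^2n$ are negligible. By (M2), each remaining cumulant is within $O(1/n)$ of its value for independent sites. For independent sites, view $W_{(i,j),t}$ as a bond between $(i,t-1)$ and $(j,t)$. A product of bonds has mean zero if some site is covered exactly once. The graph of bonds is bipartite, so it has no triangle. Hence the product of two or three bonds has mean zero unless all of them coincide. It follows that
\[
{\rm Cov}_w(Z_e,Z_{e'})=\mathbf 1_{\{e=e'\}}+\tO(n^{-1}),\qquad{\rm cum}(Z_{e_1},Z_{e_2},Z_{e_3})=\tO(T^{-1/2}n^{-1})\quad\text{unless }e_1=e_2=e_3 .
\]
Let ${\rm cum}^*$ be the cumulant, with $1$ subtracted when it is a variance. For $d\geq4$ we have $T^{1-d/2}\leq T^{-d/4}\leq C^dn^{-3d/8}$. So, for $n$ large and $2\leq d\leq\log^3n$,
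\[
|{\rm cum}^*(Z_{e_1},\dots,Z_{e_d})|\leq\begin{cases}n^{-2/3}&\text{if $d=3$ and }e_1=e_2=e_3,\\ n^{-d/3}&\text{otherwise.}\end{cases}
\]

Take $d_e$ labeled copies of each $e$. Comparing coefficients in $\Ex_w\exp\sum_e\big(x_e(Z_e-z_e)-x_e^2/2\big)$ gives
\[
\Ex_w\prod_e\He_{d_e}(Z_e-z_e)=\sum_{\mathcal P}\prod_{\mathcal B\in\mathcal P}{\rm cum}^*(\mathcal B),
\]
where $\mathcal P$ runs over the partitions of the copies into blocks of size at least $2$. In each product, every copy can be assigned a factor $n^{-2/9}$. A copy of a pair with $d_e\leq2$ can be assigned $n^{-1/3}$, since it cannot lie in an exceptional triple. The number of partitions is at most $(\log^3n)^{\sum d_e}$. This proves \eqref{eq:hermite}.
\end{proof}

For the last proof we recall a consequence of the matrix Freedman inequality \cite{Tropp}. Let $H_s$ be adapted positive semidefinite matrices of dimension at most $n^C$, with $\|H_s\|\leq n^{-c}$. Let $\overline H=\sum_s\Ex[H_s\mid\mathcal F_{s-1}]$. Then, w.o.p.,
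\begin{equation}\label{eq:freedman}
\|\overline H\|\leq2\quad\Longrightarrow\quad\Big\|\sum_sH_s\Big\|\leq\|\overline H\|+n^{-c/3}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
\emph{Step 1: a Brownian experiment.} Put $\overline u_s=u_s/(q_s(1-q_s))$ and $d_s=\ip\theta{\overline u_s}$. At step $s$, run a Brownian motion with drift $d_s$ from $q_s$ until it hits $\{0,1\}$. Let $t_s$ be the duration and $\omega_s$ the exit point. Denote by $\widetilde Q$ the law of the sequence of paths, and put $J=\sum_st_s\overline u_s\overline u_s^\top$. The probability of exiting at $1$ is
\begin{equation}\label{eq:exit}
p'_s=\frac{1-e^{-2d_sq_s}}{1-e^{-2d_s}}=q_s+\ip\theta{u_s}+O\big(\ip\theta{u_s}^2\big).
\end{equation}
For $|d_s|\leq1$, the duration has a uniform exponential tail and mean $q_s(1-q_s)+O(|d_s|)$.

\medskip\noindent
\emph{Step 2: the kernel.} Interrupt the experiment, possibly in the middle of a path, as soon as the running value of $J$ has norm $1$. Let $J_0\preceq I_d$ be its final value. Let $W_0$ be the sum over $s$ of $\overline u_s$ times the observed increment of path $s$. By Girsanov's theorem, the likelihood ratio of $\theta$ against $0$ is
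\[
\exp\big(\ip\theta{W_0}-\theta^\top J_0\theta/2\big).
\]
Novikov's condition holds because $J_0\preceq I_d$. Append one more observation $W_1$, with conditional law $\mathcal N((I_d-J_0)\theta,I_d-J_0)$. With $W=W_0+W_1$, the likelihood ratio becomes $\exp(\ip\theta W-|\theta|^2/2)$.

This holds for every $\theta\in\mathbb R^d$. Since the ratio has mean one, $W$ is standard Gaussian under the parameter $0$, and hence $W\sim\mathcal N(\theta,I_d)$ under $\theta$. Moreover, the conditional law of the paths given $W$ does not depend on $\theta$. The kernel samples the paths from this conditional law. It returns their exit points, or a fixed sequence if the experiment was interrupted. Its output $Q$ agrees with $\widetilde Q$ on $\{\|J\|<1\}$.

\medskip\noindent
\emph{Step 3: comparison with $P$.} Extend $P$ to a law $\widetilde P$ on paths. At step $s$, draw $\omega_s\sim{\rm Ber}(p_s)$, and then draw the Brownian path conditioned to exit at $\omega_s$. Let $\varrho$ be the first step at which (a) fails or the partial sums violate (b) or (c). The event $\{\varrho=s\}$ is determined by the bits before step $s$. Let $\mathcal E=\{\varrho>N,\ \|J\|<1\}$.

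For $s<\varrho$, the conditional law of path $s$ under $\widetilde P$ has density $1+o(1)$ relative to its law under $\widetilde Q$. So $t_s$ has conditional mean $(1+o(1))q_s(1-q_s)$, and $t_s\leq\log^2n$ w.o.p. Apply \eqref{eq:freedman} to $H_s=\mathbf 1_{\{s<\varrho\}}(t_s\wedge\log^2n)\overline u_s\overline u_s^\top$. With (b), this gives
\[
\widetilde P(\mathcal E^c)\leq\pi+n^{-\omega(1)}.
\]

Let $\Lambda=d\widetilde P/d\widetilde Q$ on the $\sigma$-field of the steps before $\varrho$. This $\sigma$-field contains $\mathcal E$ and $E\cap\mathcal E$. The density $\Lambda$ is a product of Bernoulli likelihood ratios, and $\sum_{s<\varrho}(p_s-p'_s)^2\leq Ch$ by (c) and \eqref{eq:exit}. Put $l=1/(1-\kappa)$. The $l$-th power of the $s$-th ratio has conditional $\widetilde Q$-mean at most $1+C_\kappa(p_s-p'_s)^2$, and the same holds for its inverse under $\widetilde P$. By the supermartingale property,
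\[
\Ex_{\widetilde Q}[\Lambda^l]\leq e^{C_\kappa h},\qquad\Ex_{\widetilde P}[\Lambda^{-l}]\leq e^{C_\kappa h}.
\]
H\"older's inequality now gives
\begin{align*}
P(E)&\leq\widetilde P(E\cap\mathcal E)+\widetilde P(\mathcal E^c)\leq e^{C_\kappa h}\,Q(E)^\kappa+\widetilde P(\mathcal E^c),\\
Q(E)&\leq\widetilde Q\big((E\cap\mathcal E)\cup\mathcal E^c\big)\leq e^{C_\kappa h}\big(P(E)+\widetilde P(\mathcal E^c)\big)^\kappa .\qedhere
\end{align*}
\end{proof}

\end{document}
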